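# The Exact Communication Threshold for Distributed Non-Smooth and Weakly Convex Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed clipped subgradient method is known to approach stationarity along a subsequence on weakly convex problems with heavy-tailed noise, provided that the agents communicate at bounded intervals. This paper determines how rarely they may communicate. Let $\gamma_j$ be the sum of the step sizes over the $j$-th interval in which the network is jointly connected. If $\sum_j\gamma_j^2<\infty$, then the Moreau envelope gradient tends to zero almost surely along the whole sequence of every agent, under weaker conditions on the clipping parameters and without compactness. For sequences $\gamma_j$ that decrease up to a constant factor, this condition is also necessary in every dimension $n\ge4$. When it fails, two agents using exact subgradients can cycle forever. In dimensions one and two, on compact sets, the exact condition is instead $\gamma_j\to0$. With $p$-th moment noise, $T$ iterations and $R$ communication rounds, the mean squared envelope gradient is $\mathcal O(T^{-(2p-2)/(3p-2)}+R^{-1/2})$, and the second term is sharp for this method.

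## 1 INTRODUCTION

In distributed optimization, a group of agents minimizes an average of private objectives by alternating local steps with exchanges between neighbors [1]. The objectives are often non-smooth and only weakly convex, as in robust phase retrieval. Progress is then measured by the gradient of the Moreau envelope $\varphi_\mu$ [2], an approach extended to networks in [3].

Gradient noise may have only a finite $p$-th moment, $p\in(1,2]$. For smooth problems, the authors in [4] showed that clipping gives the optimal rate $T^{-(2p-2)/(3p-2)}$ for the squared gradient. Hu, Sun, Chen, Wang and Wang [5] analyzed a distributed clipped subgradient method for weakly convex problems. They assumed a compact constraint set, bounded intercommunication intervals, and step sizes $\alpha_k$ and thresholds $\tau_k\uparrow\infty$ with

$$\sum_k\alpha_k=\infty,\quad \frac{\alpha_{k+1}}{\alpha_k}\to1,\quad \sum_k\big(\alpha_k^2\tau_k^2+\alpha_k\tau_k^{2-2p}\big)<\infty. \tag{1}$$

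For the network average $\bar x_k$, they proved that $\varphi_\mu(\bar x_k)$ converges and that $\mathbb E\inf_k\|\nabla\varphi_\mu(\bar x_k)\|^2=0$. The best rate their bound can give is $T^{-(p-1)/(2p-1)}$.

For a single agent, [6] obtained the rate $T^{-(p-1)/p}$, and a further improvement of the noise exponent is reported in [7]. For smooth unconstrained problems on fixed networks, [8], [9] reached the exponent of [4] with linear speedup. Almost sure convergence of the envelope gradient along the whole sequence is known for one agent under finite variance [10].

Increasingly sparse communication has been studied for convex objectives [11], [12], and square-summable accumulated steps appear as a sufficient condition in [12]. To our knowledge, the amount of communication that is necessary in the weakly convex case has not been identified for this method. Our contributions are as follows.

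(1) We find the exact replacement for the bounded-interval assumption. It is $\sum_j\gamma_j^2<\infty$ for $n\ge4$, under a mild regularity condition, and $\gamma_j\to0$ for compact problems with $n\le2$.

(2) In contrast to [5], we obtain almost sure stationarity along the whole sequence of every agent. We also weaken (1) and remove compactness.

(3) We attain the exponent of [4] for non-smooth constrained problems on time-varying networks with only $T^{(4p-4)/(3p-2)}$ communication rounds. With constant parameters, the method needs this many.

The main new ingredient is a noise-free counterexample in which averaging pushes the agents uphill. It uses an arc of critical points of the type discovered by Whitney [13]; see also [14]. Fractal critical sets were used in [15] to build pathological subgradient sequences for path-differentiable functions. The observation that averaged local updates need not form a gradient field is made in [16].

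## 2 NOTATIONS AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal P_\Omega$ for the projection onto $\Omega$, and $s_+=\max\{s,0\}$. A function is $C^{1,1}$ if its gradient is Lipschitz. The positive constants $c,C$ may change from line to line.

### 2.1 Network

There are $N\ge2$ agents. At iteration $k$ they use a nonnegative matrix $A(k)=[a_{il}(k)]$, whose positive entries define a directed graph. Fix integers $0=k_0<k_1<\cdots$, and call $I_j=\{k_j,\dots,k_{j+1}-1\}$ the $j$-th *round*. In the *local-update network*, $A(k_j)=\frac1N\mathbf 1\mathbf 1^\top$ for every $j$, and $A(k)$ is the identity at all other times.

### 2.2 Weak Convexity

A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. Every $G\in\partial f(x)$ then satisfies

$$f(y)\ge f(x)+\langle G,y-x\rangle-\tfrac\rho2\|y-x\|^2. \tag{2}$$

A maximum of finitely many $C^{1,1}$ functions is weakly convex.

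### 2.3 Moreau Envelope and Proximal Mapping

Fix $0<\mu<1/\rho$, put $\theta=1-\mu\rho$, and let

$$\varphi_\mu(x)=\min_{y\in\Omega}\Big\{f(y)+\frac1{2\mu}\|y-x\|^2\Big\},$$

with minimizer $\hat x$. The envelope is $C^{1,1}$ on $\mathbb R^n$, and $\nabla\varphi_\mu(x)=(x-\hat x)/\mu$. Its critical points are the stationary points of $f$ on $\Omega$, and $\varphi_\mu=f$ at these points [2], [10]. If $f$ is $L$-Lipschitz and $x\in\Omega$, the optimality condition and the strong convexity of the subproblem give

$$\|x-\hat x\|\le\mu L,\qquad f(x)-f(\hat x)-\tfrac\rho2\|x-\hat x\|^2\ge\mu\theta\|\nabla\varphi_\mu(x)\|^2. \tag{3}$$

We use two classical results.

**Lemma 1.** (a) (Whitney extension [17, Ch. VI].) *Let $E\subset\mathbb R^n$ be compact. Suppose that $h:E\to\mathbb R$ and a Lipschitz map $G:E\to\mathbb R^n$ satisfy $|h(y)-h(x)-\langle G(x),y-x\rangle|\le C\|y-x\|^2$ on $E$. Then $h$ has a $C^{1,1}$ extension with gradient $G$ on $E$.*

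(b) (Bates [18].) *If $n\le2$, the critical values of a $C^{1,1}$ function on $\mathbb R^n$ have measure zero.*

## 3 PROBLEM FORMULATION

The agents solve

$$\min_{x\in\Omega}f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad\Omega\subset\mathbb R^n,$$

where agent $i$ has access only to stochastic subgradients of $f_i$.

**Assumption 1** (Communication Network). Each $A(k)$ is doubly stochastic. Its diagonal entries and all its positive entries are at least $\eta>0$. The union of the graphs over each round is strongly connected.

**Assumption 2** (Objective). The set $\Omega$ is nonempty, closed and convex, and $\inf_\Omega f>-\infty$. Each $f_i$ is $\rho$-weakly convex and $L$-Lipschitz on an open convex set containing $\Omega$.

**Remark 1.** The rounds may have unbounded lengths. They can be chosen whenever the edges that appear infinitely often form a strongly connected graph. The setting of [5], with the usual positive self-weights, is the case of compact $\Omega$ and $k_j=jB$.

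## 4 ALGORITHM DESIGN

### 4.1 Algorithm

We keep the updating law of [5]. From deterministic points $x_{i,0}\in\Omega$,

$$v_{i,k}=\sum_la_{il}(k)x_{l,k},\qquad x_{i,k+1}=\mathcal P_\Omega[v_{i,k}-\alpha_k\hat g_{i,k}],\qquad \hat g_{i,k}=\min\Big\{1,\frac{\tau_k}{\|g_{i,k}\|}\Big\}g_{i,k}. \tag{4}$$

The parameters are deterministic, with $\alpha_k>0$ and $\inf_k\tau_k>0$. The value $\tau_k=\infty$ is allowed. Let $\mathbb E_k$ denote expectation given the history before the samples $g_{i,k}$ are drawn.

**Assumption 3** (Noise). For some $p\in(1,2]$ and $\sigma\ge0$, we have $G_{i,k}:=\mathbb E_kg_{i,k}\in\partial f_i(v_{i,k})$ and $\mathbb E_k\|g_{i,k}-G_{i,k}\|^p\le\sigma^p$.

Define the *duration* of round $j$ and the noise cost of iteration $k$ by

$$\gamma_j=\sum_{k\in I_j}\alpha_k,\qquad e_k=\min\{\alpha_k^p,\ \alpha_k^2\tau_k^{2-p}\}+\alpha_k\tau_k^{2-2p}.$$

We replace (1) by the weaker condition

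$$\sum_k\alpha_k=\infty,\qquad\sum_ke_k<\infty. \tag{5}$$

Since $\inf_k\tau_k>0$, condition (5) implies $\sum_k\alpha_k^2<\infty$.

Let $\bar x_k=\frac1N\sum_ix_{i,k}$. We say that the algorithm *converges* if, with probability 1, $\varphi_\mu(\bar x_k)$ has a finite limit and

$$x_{i,k}-\bar x_k\to0,\qquad\nabla\varphi_\mu(x_{i,k})\to0\qquad\text{for every }i.$$

### 4.2 Some Technical Lemmas

Write $\varphi_k=\varphi_\mu(\bar x_k)$, $\nabla_k=\nabla\varphi_\mu(\bar x_k)$, and

$$\delta_k=\Big(\sum_i\|x_{i,k}-\bar x_k\|^2\Big)^{1/2},\qquad s_k=\alpha_k\sum_i\|\hat g_{i,k}\|.$$

Assumptions 1–3 are in force below. Outside Appendix F, constants depend only on $N,\eta,L,\rho,\mu,\sigma,p$. The first lemma bounds the consensus error regardless of the lengths of the rounds.

**Lemma 2.** *Let $\lambda=(1-\eta^2/N^3)^{1/2}$. For $k\in I_j$,*

$$\delta_k\le\lambda^j\delta_0+\sum_{l\le j}\lambda^{j-l-1}\sum_{m\in I_l}s_m. \tag{6}$$

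*Moreover, $\sum_{k<k_R}\alpha_k\mathbb E\delta_k\le C\big(\delta_0^2+\sum_{j<R}\gamma_j^2\big)$ for every $R$.*

*Proof:* See Appendix A.

**Lemma 3.** *For every $k$,*

$$\mathbb E_k\varphi_{k+1}\le\varphi_k-\tfrac\theta2\alpha_k\|\nabla_k\|^2+C(e_k+\alpha_k\delta_k).$$

*Proof:* See Appendix B.

**Lemma 4.** *Suppose that (5) holds and $\gamma_j\to0$. With probability 1, $s_k\to0$, $\delta_k\to0$, and there are $\epsilon_m\to0$ such that for all $m'>m$,*

$$\varphi_{m'}\le\varphi_m-\sum_{k=m}^{m'-1}\alpha_k\big(\tfrac\theta2\|\nabla_k\|^2-C\delta_k\big)+\epsilon_m. \tag{7}$$

*If also $\varphi_k$ has a finite limit almost surely, then the algorithm converges.*

*Proof:* See Appendix C.

### 4.3 Convergence Analysis and Main Results

**Theorem 1.** *Under Assumptions 1–3 and (5), the algorithm converges whenever*

$$\sum_j\gamma_j^2<\infty. \tag{8}$$

*Proof:* See Appendix D.

For rounds of length at most $B$, we have $\sum_j\gamma_j^2\le B\sum_k\alpha_k^2$. Thus the hypotheses of [5] imply those of Theorem 1. The next result gives the rate.

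**Theorem 2.** *Let Assumptions 1–3 hold, and put $T=k_R$ and $\Delta=f(\bar x_0)-\inf_\Omega f$.*

(a) *For every agent $i$,*

$$\sum_{k<T}\alpha_k\mathbb E\|\nabla\varphi_\mu(x_{i,k})\|^2\le C\Big(\Delta+\delta_0^2+\sum_{k<T}e_k+\sum_{j<R}\gamma_j^2\Big).$$

(b) *Let all rounds have length $B$. The constant parameters $\alpha=\min\{T^{-p/(3p-2)},(TB)^{-1/2}\}$ and $\tau=\alpha^{-1/p}$ give*

$$\frac1T\sum_{k<T}\mathbb E\|\nabla\varphi_\mu(x_{i,k})\|^2\le C(1+\Delta+\delta_0^2)\Big(T^{-\frac{2p-2}{3p-2}}+R^{-\frac12}\Big).$$

(c) *Let $B\ge2$ and $R\ge1$, and take any constant parameters $\alpha\le\frac12$ and $\tau\ge3$. There is a noise-free convex problem on $\mathbb R^2$, for two agents on the local-update network, with $L=5$, $\Delta\le1$ and $\delta_0=0$, such that*

$$\|\nabla\varphi_\mu(x_{i,k})\|^2\ge\frac{R^{-1/2}}{2(\mu+10)^2}\qquad\text{for all }i\text{ and }k\le T.$$

*Proof:* See Appendix E.

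Our main result shows that (8) cannot be weakened. Call the durations *regular* if, for some $K\ge1$, we have $\gamma_l\le K\gamma_j$ whenever $l\ge j$.

**Theorem 3.** *Let (5) hold, and let the durations be regular, with $\gamma_j\to0$ and $\sum_j\gamma_j^2=\infty$. There are functions $f_1,f_2$ satisfying Assumption 2 on $\Omega=[-3,3]^4$, and a common initial point, such that (4) with exact subgradients on the local-update network gives*

$$\liminf_k\varphi_\mu(\bar x_k)<\limsup_k\varphi_\mu(\bar x_k),\qquad\limsup_k\|\nabla\varphi_\mu(\bar x_k)\|>0.$$

*Proof:* See Appendix F.

**Theorem 4.** *Let Assumptions 1–3 and (5) hold, and let $\Omega$ be compact. Suppose that the set of stationary values of $f$ has empty interior, which is automatic if $n\le2$. Then the algorithm converges whenever $\gamma_j\to0$. If $\gamma_j\not\to0$, it fails to converge on a noise-free problem with $n=1$ and $N=2$.*

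*Proof:* See Appendix G.

Adding unused coordinates to the counterexamples gives the following characterization.

**Corollary 1.** *Fix the rounds and parameters satisfying (5). The algorithm converges for all networks, problems and oracles satisfying Assumptions 1–3 with compact $\Omega\subset\mathbb R^n$*

- *if and only if $\gamma_j\to0$, when $n\le2$;*
- *if and only if $\sum_j\gamma_j^2<\infty$, when $n\ge4$ and the durations are regular.*

**Remark 2.** Non-smoothness is responsible for the exponent 2. For smooth Lipschitz objectives without noise or constraints, a local-update round is a gradient step of size $\gamma_j$ up to an error $\mathcal O(\gamma_j^2)$. It can therefore raise $f$ by only $\mathcal O(\gamma_j^3)$.

## 5 EXAMPLE

Let $\alpha_k\asymp k^{-a}$, $\tau_k\asymp k^d$ and $|I_j|\asymp k_j^b$, where $0<a\le1$, $d>0$ and $0\le b<1$. Condition (5) reads

$$a+2d(p-1)>1,\qquad\max\{ap,\ 2a-d(2-p)\}>1.$$

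A suitable $d$ exists exactly when $a>p/(3p-2)$. By comparison, [5] requires $a>p/(2p-1)$ and $b=0$.

Here $\gamma_j\asymp k_j^{b-a}$, and $\sum_j\gamma_j^2$ converges exactly when $\sum_kk^{b-2a}$ does. Given (5), convergence on all problems in dimension $n\ge4$ therefore holds exactly when $b<2a-1$. For compact planar problems, it holds exactly when $b<a$. The range $b<a$ also suffices for the phase retrieval problem of [5], since semialgebraic problems have finitely many stationary values [19].

## 6 CONCLUSION

We have determined how much communication the distributed clipped subgradient method needs, and have strengthened both its convergence guarantee and its rate. In dimension three, and for irregular durations in higher dimensions, we prove only that (8) is sufficient and that $\gamma_j\to0$ is necessary. The lower bounds concern the update (4), and we do not address the necessity of (5) or speedup in $N$.

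## APPENDIX

### A Proof of Lemma 2

We use the sorting argument of [20]. For doubly stochastic $A$ and $y\in\mathbb R^N$,

$$\|y\|^2-\|Ay\|^2=\sum_{i<l}(A^\top A)_{il}(y_i-y_l)^2.$$

Let $y\ne0$ have mean zero. Two consecutive sorted entries differ by at least $\|y\|/N^{3/2}$. Split the agents at this gap and apply the matrices of one round in order. The gap cannot shrink before an edge joins the two groups. At the first such edge $(i,l)$, we have $(A^\top A)_{il}\ge\eta^2$, so the squared norm drops by at least $\eta^2\|y\|^2/N^3$.

Thus each full round contracts disagreement by $\lambda$, and no matrix increases it. The local steps at iteration $m$ add a perturbation of norm at most $s_m$. Unrolling the recursion gives (6).

Since $\mathbb E_ms_m\le N(L+\sigma)\alpha_m$,

$$\sum_{k<k_R}\alpha_k\mathbb E\delta_k\le\sum_{j<R}\lambda^j\gamma_j\delta_0+C\sum_{l\le j<R}\lambda^{j-l}\gamma_j\gamma_l.$$

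Young's inequality finishes the proof. ∎

### B Proof of Lemma 3

Put $M=L+\sigma$ and $\psi(s)=\min\{s,s^2\}$. We have $\mathbb E_k\|g_{i,k}\|^p\le M^p$, $\psi(s)\le s^p$, and

$$\|\hat g_{i,k}\|^2\le\tau_k^{2-p}\|g_{i,k}\|^p,\qquad\|\hat g_{i,k}-g_{i,k}\|\le\tau_k^{1-p}\|g_{i,k}\|^p.$$

Hence

$$\mathbb E_ks_k\le C\alpha_k,\qquad\mathbb E_k\psi(s_k)\le Ce_k,\qquad\|\mathbb E_k\hat g_{i,k}-G_{i,k}\|\le M^p\tau_k^{1-p}. \tag{9}$$

Let $z$ be the proximal point of $\bar x_k$, and let $d_i=x_{i,k+1}-v_{i,k}$. Since $\nabla\varphi_\mu$ is Lipschitz and bounded on $\Omega$,

$$\varphi_{k+1}\le\varphi_k+\frac1{\mu N}\sum_i\langle\bar x_k-z,d_i\rangle+C\psi(s_k). \tag{10}$$

Write $d_i=-\alpha_k\hat g_{i,k}-n_i$, where $n_i$ is normal to $\Omega$ at $x_{i,k+1}$. We have $\|d_i\|,\|n_i\|\le s_k$ and $\|v_{i,k}-\bar x_k\|\le\delta_k$. Using (3) and $\langle z-x_{i,k+1},n_i\rangle\le0$,

$$\langle z-\bar x_k,n_i\rangle\le s_k\min\{\mu L,\delta_k+s_k\}\le s_k\delta_k+C\psi(s_k). \tag{11}$$

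Next,

$$\langle\bar x_k-z,G_{i,k}\rangle\ge f_i(\bar x_k)-f_i(z)-\tfrac\rho2\|\bar x_k-z\|^2-4L\delta_k. \tag{12}$$

If $\delta_k\le\mu L$, this follows from (2) at $v_{i,k}$: replacing $v_{i,k}$ by $\bar x_k$ costs at most $2L\delta_k+\frac\rho2(2\mu L\delta_k+\delta_k^2)\le4L\delta_k$. If $\delta_k>\mu L$, it holds because the inner product and $f_i(\bar x_k)-f_i(z)$ both have absolute value at most $\mu L^2$.

Insert (11) and (12) into (10), and use (3) and (9). This gives

$$\mathbb E_k\varphi_{k+1}\le\varphi_k-\theta\alpha_k\|\nabla_k\|^2+M^p\alpha_k\tau_k^{1-p}\|\nabla_k\|+C(e_k+\alpha_k\delta_k).$$

The third term is at most $\frac\theta2\alpha_k\|\nabla_k\|^2+Ce_k$. ∎

### C Proof of Lemma 4

Let $X_k$ be either $s_k$ or $\varphi_{k+1}-\varphi_k$. Then $|X_k|\le Cs_k$, so $\sum_k\mathbb E\psi(|X_k|)<\infty$ by (9). The variables $X_k\mathbf 1_{\{|X_k|\le1\}}$ have summable second moments, and the remainders have summable first moments. Therefore $\sum_k(X_k-\mathbb E_kX_k)$ converges almost surely.

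Together with Lemma 3 and (9), this gives $\epsilon_m\to0$ for which both (7) and

$$\sum_{k=m}^{m'-1}s_k\le C\sum_{k=m}^{m'-1}\alpha_k+\epsilon_m \tag{13}$$

hold. In particular, $\sum_{k\in I_j}s_k\to0$, and (6) yields $\delta_k\to0$.

Suppose that $\varphi_k$ converges but $\|\nabla_m\|\ge2\epsilon>0$ for infinitely many $m$. Fix a small $t_0>0$, and let $m'$ be the first index with $\sum_{k=m}^{m'-1}\alpha_k\ge t_0$. For large such $m$, (13) and the Lipschitz continuity of $\nabla\varphi_\mu$ give $\|\nabla_k\|\ge\epsilon$ for $m\le k<m'$. By (7),

$$\varphi_{m'}\le\varphi_m-\theta\epsilon^2t_0/4+\epsilon_m,$$

which contradicts convergence. Hence $\nabla_k\to0$, and $\delta_k\to0$ transfers this to every agent. ∎

### D Proof of Theorem 1

By Lemma 2 and (8), $\sum_k\alpha_k\delta_k<\infty$ almost surely. Then (7) gives $\sup_{m'>m}\varphi_{m'}\le\varphi_m+o(1)$. Since $\varphi_k$ is bounded below, it has a finite limit, and Lemma 4 applies. ∎

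### E Proof of Theorem 2

(a) Sum Lemma 3 and apply Lemma 2. To pass from $\bar x_k$ to $x_{i,k}$, use $\|\nabla\varphi_\mu(x_{i,k})\|^2\le\|\nabla_k\|^2+C\delta_k$, which holds because $\nabla\varphi_\mu$ is bounded and Lipschitz on $\Omega$.

(b) The parameters give $\sum_{k<T}e_k\le2T\alpha^{(3p-2)/p}\le2$ and $\sum_{j<R}\gamma_j^2=\alpha^2TB\le1$. Divide (a) by $\alpha T$.

(c) Use coordinates $(y,u)$ and start at the origin. If $\alpha B<R^{-1/2}$, take $f_1=f_2=\max\{\epsilon y,-1\}$ with $\epsilon^2=1/(\sqrt R+\mu)$. Since $\epsilon(\alpha T+\mu)<1/\epsilon$, all iterates and their proximal points lie in the sloping part. The envelope gradient has norm $\epsilon$ there, which proves the claim.

Otherwise, put $B'=\min\{B,\lfloor1/\alpha\rfloor\}$, $\gamma=\alpha B'\in[\frac12R^{-1/2},1]$ and $s=B'/\lfloor B'/2\rfloor\in[2,3]$. Take

$$f_1=s(u+\gamma)_+,\qquad f_2=(\gamma-u)_++(\sqrt\gamma\,y-su)_+,$$

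and select the derivative $0$ for $(\cdot)_+$ at $0$. In each round, agent 1 moves to $(0,-\gamma)$ and agent 2 moves to $(0,\gamma)$, so averaging returns them to the origin. Every iterate is thus of the form $x=(0,u)$ with $|u|\le\gamma$.

On the line $y=0$, we have $f\ge f(0,0)=(s+1)\gamma/2\ge3\gamma/2$. The minimum of $f$ is $\gamma$, attained at $x^*=(-s\sqrt\gamma,-\gamma)$, and $\|x-x^*\|\le5\sqrt\gamma$. Let $G=\nabla\varphi_\mu(x)\in\partial f(\hat x)$. Since $f$ is convex and $\frac12\sqrt\gamma$-Lipschitz in $y$,

$$\tfrac32\gamma-\tfrac12\sqrt\gamma\,\mu\|G\|\le f(\hat x)\le\gamma+\langle G,\hat x-x^*\rangle\le\gamma+5\sqrt\gamma\,\|G\|.$$

Hence $\|G\|\ge\sqrt\gamma/(\mu+10)$. ∎

### F Proof of Theorem 3

The variable is $(y,u)\in\mathbb R^3\times\mathbb R$. In each round the agents separate in the $u$ direction. Averaging cancels this motion but leaves a small displacement in $y$, which raises the objective by order $\gamma_j^2$. We use these displacements to climb along an arc of critical points, fall back along a segment, and repeat.

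In this appendix, constants depend only on $K$. We may assume that $\sup_j\gamma_j$ is as small as needed and ignore clipping. Indeed, we can construct $f_i$ for the steps $\epsilon\alpha_k$ and then use $\epsilon f_i$ with the steps $\alpha_k$. The functions constructed below are $C$-Lipschitz on $\Omega$, so clipping is inactive for small $\epsilon$.

#### F.1 An arc of critical points

A *chain* is a sequence of distinct closed cubes of one grid in which consecutive cubes share a face and touching cubes have indices at most 2 apart. Each cube is entered through one face and left through another.

Let $q=2049$ and $r_m=q^{-m}$. The level-0 chain consists of the unit cubes with lower corners

$$(1,0,0),\ (1,1,0),\ (0,1,0),\ (-1,1,0),\ (-1,0,0).$$

It is entered through the face in $\{y_1=1\}$ and left through the face in $\{y_1=0\}$.

To refine a cube, label its $q^3$ subcubes by $\{-1024,\dots,1024\}^3$. In $\{-512,\dots,512\}^3$, take the lattice path that runs straight from the center of the entry face to the origin, and then straight to the center of the exit face. Choose axes so that it starts at $(-512,0,0)$, and lengthen it in two steps.

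- Replace 64 disjoint edges between $(-128,0,0)$ and $(-1,0,0)$ by U-shaped detours of depth 128 in the second coordinate.
- The resulting planar serpentine contains $64\cdot129$ disjoint edges. Replace them by detours in the third coordinate, of depths between 0 and 128.

The path stays self-avoiding and can have any even length from $17408$ to $2130944$. Choose the length $(q^2-1)/2=2099200$.

Doubling the coordinates of its vertices and edge midpoints gives the labels of $q^2$ subcubes. Two of these touch only if they come from a vertex and an incident edge, or from two edges with a common vertex. They therefore form a chain. Only the first and last subcubes touch the boundary of the parent, at face centers, so refining every cube of a chain gives a chain. If the parent is scaled to $[-1,1]^3$, each chosen subcube lies in $(-\frac13,\frac13)^3$ or is centered on a coordinate axis.

We obtain chains $Q_{m,l}$, $0\le l<5r_m^{-2}$, of cubes of side $r_m$. For $s\in[0,5]$, let $\Gamma(s)$ be the point that lies in $Q_{m,l}$ whenever $lr_m^2\le s\le(l+1)r_m^2$. If $|s-s'|>3r_m^2$, the corresponding cubes are at least $r_m$ apart. Hence

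$$|s-s'|\le C\|\Gamma(s)-\Gamma(s')\|^2. \tag{14}$$

The segment $\Sigma=[0,1]\times\{\frac12\}^2$ runs from $\Gamma(5)$ to $\Gamma(0)$. Let $F(s)=5(1-3s^2+2s^3)$ on $[0,1]$, extended by constants. There is a $C^{1,1}$ function $h_0$ with

$$h_0(\Gamma(s))=s,\quad\nabla h_0(\Gamma(s))=0,\qquad h_0=F(y_1),\quad\nabla h_0=(F'(y_1),0,0)\ \text{ on }\Sigma. \tag{15}$$

To see this, apply Lemma 1(a). Its conditions hold on $\Gamma$ by (14), and clearly hold on $\Sigma$. For $y\in\Sigma$ and $y'\in\Gamma$, the nearer end of $\Sigma$ is within $\|y-y'\|$ of $y$, because $\Gamma$ misses $(0,1)^3$. Comparing both points with that end verifies the remaining case.

#### F.2 A path approaching the arc

Let $z_{m,l}$ be the lower corner of $Q_{m,l}$. There are three kinds of straight edges at level $m$:

- *forward edges*, from $z_{m,l}$ to $z_{m,l+1}$;
- the *return edge*, from the last vertex to $z_{m,0}$, which is parallel to $\Sigma$ and has length $1+r_m$;
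- *refining edges*, from $z_{m,l}$ to $z_{m+1,q^2l}$.

Let $m_0$ be large, and let integers $3\le N_m\le r_m^{-2}$ be given for $m\ge m_0$. They are chosen in F.5, and no constant depends on them. Starting at $z_{m_0,0}$, we build a path in stages.

Stage $m$ begins with a *run* of $N_m$ forward edges, stopped early if the last vertex is reached. If the run ends at the last vertex, the stage continues along the return edge. It ends with one refining edge. Each run starts at an index divisible by $q^2$, so it has at least three edges. No stage completes a full loop.

We check that this path is simple and uniformly separated. Let $U_m$ be the union of the cubes $Q_{m,l}$ and the level-$m$ grid cubes along $\Sigma$. These sets decrease, and $U_m$ contains all level-$m$ edges. The forward and return edges form a simple polygon in the union $\mathcal S_m$ of the grid lines of $r_m\mathbb Z^3$, and $\mathcal S_m\cap U_{m+1}=\emptyset$.

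In a parent cube scaled to $[-1,1]^3$, a refining edge is, up to a permutation of coordinates,

$$\{s(-1,-1,-1)+(1-s)(\pm1,0,0):\ 1/q\le s\le1\}.$$

Its interior points have maximum norm at least $\frac13$ and two coordinates in $(-1,-1/q)$. It therefore meets $\mathcal S_m\cup U_{m+1}$ only at its ends. Consequently the path is simple, and its level-$m$ edges miss $U_{m+2}$, which contains $\Sigma$ and all edges of level at least $m+2$.

Cut each return edge into pieces of length $r_m$. The edges of levels $m$ and $m+1$ and the cubes of $U_{m+2}$ have vertices in $r_{m+2}\mathbb Z^3$. Hence only finitely many local configurations occur up to similarity. Disjoint objects among them are thus at least $cr_m$ apart, and adjacent edges meet at angles at least $c$.

Parametrize the path by $t\ge0$, with one unit for each edge or piece, and round the corners by convolution with a fixed narrow symmetric kernel. Call the resulting curve $P$. Let $r(t)$ equal $r_m$ on stage $m$, except that it decreases smoothly to $r_{m+1}$ along the refining edge, with $|r'|,|r''|\le Cr$. Then

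$$\|P'\|\ge cr,\qquad\|P^{(i)}\|\le Cr\quad(1\le i\le3),\qquad\operatorname{dist}(P(t),\Sigma)\ge cr(t),$$

$$\|P(t)-P(t')\|\ge c\max\{r(t),r(t')\}\min\{1,|t-t'|\}.$$

For a small constant $\epsilon_1$, consider the tube of points

$$y=P(t)+\nu,\qquad t>0,\quad\nu\perp P'(t),\quad\|\nu\|<2\epsilon_1r(t).$$

It misses $\Sigma$. By the separation bound and the inverse function theorem, $t(y)$ and $\nu(y)$ are uniquely defined and smooth on it. Differentiating the orthogonality relation gives $\nabla t=P'/(\|P'\|^2-\langle\nu,P''\rangle)$. Hence

$$\|\nabla t\|\asymp r^{-1},\quad\|\nabla^2t\|\le Cr^{-2},\quad\nabla\tfrac12\|\nu\|^2=\nu\perp\nabla t,\quad\|\nabla\nu\|\le C. \tag{16}$$

#### F.3 The objectives

For a small constant $\epsilon_0$, put $W_0=4+\epsilon_0\sin t$ and $X=2+\epsilon_0\cos t$. Define $Y>0$ by

$$Y(0)=1,\qquad(2W_0^2+X^2+Y^2)'=2XW_0'-\epsilon_0^2.$$

The right side has mean zero, so $Y$ is periodic and $Y=1+\mathcal O(\epsilon_0)$. Let $W_1=X+Y$ and $W_2=X-Y$. Then $W_0\le5$, both $W_1$ and $W_2$ lie in $[\frac12,W_0-\frac12]$, and

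$$\Big(W_0-\frac{W_1+W_2}4\Big)W_0'+\frac{W_1W_1'+W_2W_2'}4=-\kappa,\qquad\kappa=\frac{\epsilon_0^2}4. \tag{17}$$

This identity will produce the uphill drift.

The *depth* of $t$ is its distance to the nearer end of the run containing it, and is zero outside the runs. Put $w_i(t)=r(t)^2\vartheta(t)W_i(t)$ for $i=0,1,2$. Here $\vartheta\in[0,1]$ is a fixed smooth function of the depth, equal to 0 at depth at most $\frac12$ and to 1 at depth at least 1. Fix

$$K_0=40Kq^2,\qquad\kappa_1=\frac\kappa{2K_0},$$

and a constant $K_1$ with $\sum_i|w_i'|\le(K_1-1)r^2$.

Define a height function $H(t)$ through its derivative. Off the return edges, $H'/r^2$ equals $-K_1$ at depth at most 2, equals $\kappa_1$ at depth at least 3, and is linear in the depth in between. On a return edge,

$$H'=\min\{-K_1r^2,\ \kappa_1rF'(P_1(t))\}.$$

Then $H'$ is locally Lipschitz, with $|H''|\le Cr^2$.

By (15), $h_0(P(t))$ is within $\mathcal O(r_m^2)$ of an affine function of slope $r_m^2$ on the run of stage $m$. On its return edge, it is within $\mathcal O(r_m^2)$ of $F(P_1(t))$. Thus $H-\kappa_1h_0\circ P$ oscillates by $\mathcal O(r_m^2)$ over stage $m$. These bounds are geometric in $m$, so we can choose the additive constant in $H$ to obtain $H-\kappa_1h_0\circ P=\mathcal O(r^2)$.

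For a constant $K_2$ fixed in F.4, define on the tube

$$D(y)=H(t(y))+\tfrac{K_2}2\|\nu(y)\|^2-\kappa_1h_0(y).$$

By (15) and (16), $D=\mathcal O(r^2)$, $\nabla D=\mathcal O(r)$, and $\nabla D$ is locally $C$-Lipschitz. On the straight part of a return edge, where $|H'|$ can exceed $Cr^2$, these bounds hold because $t(y)$ is affine and both $\nabla H(t(y))$ and $\kappa_1\nabla h_0$ equal $(\kappa_1F'(y_1),0,0)+\mathcal O(r)$. The same three bounds hold for $w_i(t(y))$.

Take a cutoff $\chi\in[0,1]$ that equals 1 where $\|\nu\|\le\epsilon_1r$ and $t\ge\frac12$, vanishes unless $\|\nu\|\le\frac32\epsilon_1r$ and $t\ge\frac14$, and satisfies $\|\nabla^i\chi\|\le Cr^{-i}$ for $i=1,2$. Set

$$h=\kappa_1h_0+\chi D,\qquad w_i(y)=\chi(y)\,w_i(t(y)),$$

extending the products by zero. These functions are $C^{1,1}$. Indeed, cutting the products off smoothly at a large value of $t$ gives functions with uniformly Lipschitz gradients, which converge to them in $C^1$. The products and their gradients vanish on $\Sigma$.

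Finally, define

$$f_1(y,u)=h(y)+|u+w_0(y)|+(u+w_1(y))_+,$$

$$f_2(y,u)=h(y)+|-u+w_0(y)|+(-u+w_2(y))_+.$$

Each is a maximum of four $C^{1,1}$ functions, so Assumption 2 holds. At a kink, select the derivative $0$ for $|\cdot|$ and $(\cdot)_+$. Both agents start at $(P(1),0)$.

Since $0\le w_1,w_2\le w_0$, every local step satisfies

$$|u^{\rm new}|\le\max\{|u|-\alpha_k,\ w_0(y)+2\alpha_k\}. \tag{18}$$

Thus $|u|\le1$ throughout. We show next that $y$ stays in the tube, so the projection is never active.

#### F.4 One round

Consider a round of duration $\gamma$ and largest step $\beta$. Suppose that it starts from the common point $(y,u)$, with $t\ge1$ and $\|\nu\|\le\epsilon_1r/2$. A superscript $+$ refers to the average at the end of the round.

*Inside a return edge.* Suppose that $t$ lies in a return edge, at parameter distance $d\ge1$ from its nearer end. There $w_i=0$, the path is straight, and $-H'\asymp r^2d$. Both agents perform gradient descent on $h$. Hence $\|\nu\|$ does not increase, and $t^+-t\asymp\gamma d$. Crossing this part of a level-$m$ return edge takes total duration $\mathcal O(\log(1/r_m))=\mathcal O(m)$.

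*Elsewhere.* The gradients of $h$ and $w_i$ are $\mathcal O(r)$ on a ball of radius $cr$ around $y$. Each agent therefore moves by $\mathcal O(\gamma r)$ in $y$, and these gradients change by $\mathcal O(\gamma r)$ during the round. Summing the steps and averaging gives

$$y^+-y=-\gamma K_2\nu-\Big(\gamma H'+\sum_{i=0}^2\ell_iw_i'\Big)\nabla t+\mathcal O(\gamma^2r).$$

Here $\ell_i$ is the sum of the step sizes times the coefficients of $\nabla w_i$ in the selected subgradients, averaged over the two agents. In particular, $|\ell_i|\le\gamma$. By (16),

$$t^+-t=-\Big(\gamma H'+\sum_i\ell_iw_i'\Big)\|\nabla t\|^2+\mathcal O(\gamma^2), \tag{19}$$

$$\|\nu^+\|^2=(1-2K_2\gamma)\|\nu\|^2+\mathcal O(\gamma^2r^2).$$

Thus $r(t^+)\ge(1-C_1\gamma-\mathcal O(\gamma^2))\,r(t)$, with $C_1$ independent of $K_2$. Fix $K_2=C_1+1$. For small $\gamma$, the inequality $\|\nu\|\le\epsilon_1r/2$ is then preserved.

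Equation (19) and the choice of $K_1$ also give

$$t^+-t\ge c\gamma\ \text{ at depth at most }2,\qquad t^+-t\ge-C\gamma\ \text{ everywhere}. \tag{20}$$

So the starting points of the rounds keep $t\ge1$ and never move backward across an end of a run.

*Matched rounds.* Now suppose that the round starts in the run of stage $m$, and that

$$40r_m^2\le\gamma\le K_0r_m^2. \tag{21}$$

Write $r=r_m$. A local step changes each $w_i$ by $\mathcal O(\alpha_kr^2)$. For agent 1, the quantity $\zeta=u+w_0$ therefore satisfies

$$|\zeta^{\rm new}|\le\max\{|\zeta|-\alpha_k/2,\ 3\alpha_k\}.$$

The same holds for $\zeta=-u+w_0$ and agent 2. Since $w_0\le5r^2\le\gamma/8$, both agents end the round with $|\zeta|\le\max\{|u|-3\gamma/8,\,3\beta\}$. Their final values of $w_0$ differ by $\mathcal O(\gamma r^2)$, so

$$|u^+|\le\max\{|u|-10r^2,\ 3\beta+C\gamma r^2\}. \tag{22}$$

For a small constant $\epsilon_2$, call the round *coarse* if $\beta>\epsilon_2r^2/4$. Call it *good* if it is not coarse and $|u|\le\epsilon_2r^2$. We compute the $\ell_i$ in a good round, up to errors $\mathcal O((\epsilon_2+\gamma)r^2)$.

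Agent 1 lowers $u$ at speed 2 until $u+w_1\le0$, which takes duration $w_1/2$. Afterward $u+w_1$ stays nonpositive. Indeed, it can increase only when $u+w_0\le0$, and then by at most $2\beta<w_0-w_1$. The accumulated coefficient of $\nabla w_1$ is thus $w_1/2$.

The two accumulated coefficients of agent 1 add up to its total decrease in $u$. This decrease is $w_0$, because it ends with $|\zeta|\le3\beta$. The coefficient of $\nabla w_0$ is therefore $w_0-w_1/2$. Agent 2 is symmetric, and averaging gives

$$\ell_0=w_0-\frac{w_1+w_2}4,\qquad\ell_1=\frac{w_1}4,\qquad\ell_2=\frac{w_2}4,$$

up to the stated errors. This computation applies at depth greater than 2, where $w_i=r^2W_i$ throughout the round. By (17),

$$\sum_i\ell_iw_i'=-\kappa r^4+\mathcal O\big((\epsilon_2+\gamma)r^4\big).$$

On the other hand, $\gamma H'\le K_0\kappa_1r^4=\kappa r^4/2$. For small $\epsilon_2$, (19) and (20) now give

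$$t^+-t\ge c\gamma\qquad\text{in every good round}. \tag{23}$$

#### F.5 Choice of the runs

Let $\bar\gamma_j=\sup_{l\ge j}\gamma_l$, so that $\gamma_j\le\bar\gamma_j\le K\gamma_j$. *Epoch* $m$ consists of the rounds with

$$40Kr_m^2\le\bar\gamma_j<40Kr_{m-1}^2.$$

The epochs are successive finite sets of rounds, possibly empty, and every round in epoch $m$ satisfies (21). Let $m_0$ be the epoch of round 0. Let $T_m$ be the total duration of epoch $m$, and let $Z_m$ count its rounds with $\beta>\epsilon_2r_m^2/4$. These numbers depend only on the schedule, and

$$\sum_mr_m^2T_m\ge c\sum_j\gamma_j^2=\infty,\qquad\sum_mr_m^4Z_m\le C\sum_k\alpha_k^2<\infty. \tag{24}$$

Consider the rounds of epoch $m$ that start in the run of stage $m$. They are consecutive by (20). The integer

$$\big\lceil(|u|-\epsilon_2r_m^2)_+/(10r_m^2)\big\rceil$$

is initially at most $r_m^{-2}$. By (22), a coarse round raises it by at most $C$, and any other round lowers it by at least one or keeps it at zero. So at most $r_m^{-2}+CZ_m$ of these rounds are not good, and their total duration is $\mathcal O(1+r_m^2Z_m)$. Summing (20) and (23) shows that the rounds under consideration have total duration $\mathcal O(N_m+r_m^2Z_m)$.

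Call stage $m$ *active* if $N_m>3$. An inactive stage $m$ has depth at most 2 everywhere, so it is crossed in duration $\mathcal O(m)$, whatever the current epoch. The same bound holds for the part of any stage after its run.

Consequently there is a constant $C_*$ with the following property. If all earlier active stages have been completed when epoch $m$ begins, then the rounds of epoch $m$ that start before the end of stage $m$ have total duration at most $C_*(N_m+m^2+r_m^2Z_m)$. Choose

$$N_m=\max\Big\{3,\ \min\Big\{r_m^{-2},\ \Big\lfloor\frac{T_m}{2C_*}-m^2-r_m^2Z_m\Big\rfloor\Big\}\Big\}.$$

For an active stage, that duration is at most $T_m/2$. By induction, every active stage $m$ is completed by the end of epoch $m$. By (24), $\sum_mr_m^2N_m=\infty$. There are thus infinitely many active stages, and the iterates traverse the whole path.

#### F.6 Failure of convergence

Assign the label $lr_m^2\in[0,5)$ to $z_{m,l}$. Refining edges preserve the label, and a stage without a return edge raises it by $r_m^2N_m$. Since these increments have infinite sum, the path contains infinitely many return edges.

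The return edges converge to $\Sigma$, and the displacements per round tend to zero. Also $u\to0$ by (18), since $w_0\to0$ along the trajectory. Hence every point of $\Sigma\times\{0\}$ is a cluster point of $\bar x_k$. At such a point,

$$f(y,0)=\kappa_1F(y_1),\qquad\partial f(y,0)=\{(\kappa_1F'(y_1),0,0)\}\times[-\tfrac32,\tfrac32].$$

The two ends are stationary, with envelope values $0$ and $5\kappa_1$. The midpoint is not stationary. The theorem follows from the continuity of $\varphi_\mu$ and $\nabla\varphi_\mu$. ∎

### G Proof of Theorem 4

The stationary values of $f$ are the critical values of $\varphi_\mu$. They form a compact set, which has measure zero for $n\le2$ by Lemma 1(b).

We use the level-crossing argument of stochastic approximation; compare [19]. Fix a trajectory on which the conclusions of Lemma 4 hold, and suppose that $\liminf\varphi_k<\limsup\varphi_k$. Choose an interval $[b,b+3\epsilon]$ strictly between these limits that contains no stationary value. By compactness, $\|\nabla\varphi_\mu\|$ is bounded away from zero on its preimage in $\Omega$.

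Since $\varphi_{k+1}-\varphi_k\to0$, there are arbitrarily large $m<m'$ with $\varphi_m\le b+\epsilon$, $\varphi_{m'}\ge b+2\epsilon$, and $\varphi_k\in[b,b+3\epsilon]$ for $m\le k\le m'$. As $\delta_k\to0$, inequality (7) gives $\epsilon\le\epsilon_m$ for large such $m$, a contradiction. Thus $\varphi_k$ converges, and Lemma 4 applies.

Conversely, take $\Omega=[-1,1]$, $f_1=\frac\epsilon2(x-1)^2$ and $f_2=\frac\epsilon2(x+1)^2$. Choose $\epsilon$ so small that $\epsilon\alpha_k\le1$ and clipping is inactive. On the local-update network started at zero, $\bar x_k=0$ for all $k$, while

$$x_{1,k_{j+1}}=1-\prod_{k\in I_j}(1-\epsilon\alpha_k)\ge1-\exp(-\epsilon\gamma_j).$$

If $\gamma_j\not\to0$, both consensus and stationarity of agent 1 fail. ∎
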